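\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Moreau Envelope Regularizers for Plug-and-Play Methods With Non-Gaussian Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, the negative log-marginal density of every prior is exactly a Moreau envelope. Pritchard and Parhi derived convergence rates for plug-and-play (PnP) methods from this identity and suspected that results of this kind are specific to Gaussian noise. We ask which additive noise laws satisfy the identity for every prior when the quadratic in the envelope is replaced by the negative log-likelihood. In dimension at least two, the answer depends on the tails. Among positive continuous densities that vanish at infinity and have all exponential moments, only Gaussians qualify. With heavier tails there is an infinite-dimensional family. White noise with density $e^{-v}$, where $v$ is $C^1$, convex on an interval and concave outside it, qualifies if and only if the positive part of $v''$ is log-concave. Logistic, Huber, log-gamma and Student-$t$ noise pass this test, while pseudo-Huber noise fails it. For the laws that pass, an explicit Tweedie-type denoiser solves a variational problem whose regularizer is an upper envelope of the negative log-marginal. When the noise score is Lipschitz, the associated PnP method has stationarity rate $\mathcal O(1/\sqrt K)$ for every prior. For smooth, strictly log-concave laws that fail, the method can cycle.
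\end{abstract}

\section{Introduction}
Consider the recovery of a signal $\overline x\in\R^n$ from noisy linear measurements $y=A\overline x+\epsilon$. Many reconstruction methods reduce this task to repeated instances of the denoising problem
\begin{equation}\label{eq:model}
Z=X+\epsilon ,
\end{equation}
where $X\sim p_X$ and the independent noise $\epsilon$ has density $e^{-V}$. The unknown signal can be eliminated from \eqref{eq:model} in two ways. A Bayesian method integrates over it, and a variational method minimizes over it with a regularizer $\phi$. This paper asks when the two give the same function:
\begin{equation}\label{eq:identity}
f_Z(z)\coloneqq-\log\int e^{-V(z-x)}\,p_X(dx)=\inf_x\{\phi(x)+V(z-x)\}\qquad\text{for all }z .
\end{equation}

\subsection{Implicit Regularizers}
For Gaussian noise of variance $\sigma^2$, Pritchard and Parhi~\cite{PP} showed that \eqref{eq:identity} holds for every prior. One can take $\phi$ to be the upper Moreau envelope of $f_Z$, which is weakly convex. The minimizer is then the minimum-mean-squared-error (MMSE) denoiser $\psi_\sigma(z)=z-\sigma^2\nabla f_Z(z)$. Their proof goes through Tweedie's formula, which changes with the noise model. For this reason they suspected that such results are confined to the Gaussian case~\cite[Sec.~V]{PP}.

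The identity \eqref{eq:identity}, however, can be stated for any noise law. It says that every \emph{mixture} of translates of the noise density is also a pointwise \emph{maximum} of weighted translates. We study which densities have this property.

\subsection{Plug-and-Play Methods}
Plug-and-play (PnP) methods~\cite{VBW} use a denoiser in place of a proximal operator. With a data-fidelity term $f$, the proximal gradient version is $x_{k+1}=\psi_\sigma(x_k-\nabla f(x_k))$. The role of \eqref{eq:identity} is to supply an objective $f+\phi$, up to scaling, that this iteration decreases whatever the prior. Since the prior of a learned denoiser is unknown, such a guarantee is useful precisely because it depends only on the training noise, which the user chooses.

\begin{table}[t]
\centering
\caption{Variational descriptions of Bayesian denoising that hold for every prior, under additive noise in dimension $n\ge2$.}
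\label{tab:related}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Fidelity in the denoising problem}&\textbf{Noise laws}&\textbf{PnP guarantee}\\
\midrule
\cite{Gri,GM,Xu}&Quadratic&Gaussian&Asymptotic\\
\cite{GN}&Quadratic&Only white Gaussian&--\\
\cite{PP}&Quadratic&Gaussian&$\mathcal O(1/\sqrt K)$\\
Theorem~\ref{thm:light}&Negative log-likelihood&Light tails: only Gaussian&--\\
Theorems~\ref{thm:white}, \ref{thm:rate}&Negative log-likelihood&White, convex core: iff $(v'')_+$ is log-concave&$\mathcal O(1/\sqrt K)$ if $v'$ is Lipschitz\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
The Gaussian MMSE denoiser was identified as a proximal operator in~\cite{Gri,GM}, and a Hamilton--Jacobi account is given in~\cite{DL}. This fact underlies the PnP analyses in~\cite{Xu,PP,Hur}. Gribonval and Nikolova~\cite{GN} kept the quadratic fidelity and varied the noise. For additive noise, they found that the posterior mean is always proximal exactly for log-concave noise when $n=1$, and for white Gaussian noise when $n\ge2$. They also asked what happens with other fidelity terms~\cite[Sec.~1.5]{GN}. Non-Gaussian versions of Tweedie's formula appear in~\cite{RS,Leb,Tor}, and Bregman denoisers for nonadditive noise in~\cite{HKLP}. Laplace's method gives \eqref{eq:identity} approximately at low temperature~\cite{TFHO}, whereas we require equality at a fixed noise level. Table~\ref{tab:related} summarizes the comparison.

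The closest mathematical work is in optimal transport. There, \eqref{eq:identity} says that $f_Z$ is $c$-concave for the cost $c(z,x)=V(z-x)$. The geometry of such functions is governed by the Ma--Trudinger--Wang tensor, also called cross-curvature~\cite{MTW,Loe,KM1}. Nonnegative cross-curvature is equivalent to convexity of the set of $c$-concave functions. See~\cite{FKM} for smooth costs, \cite{LTV} for nonsmooth costs, and~\cite{MZ} for a nonlinear extension.

We borrow from this theory in two places. The proof of Theorem~\ref{thm:curv} adapts an argument of Kim and McCann~\cite{KM2}. In the smooth nondegenerate setting, they also observed that product structure forces nonnegative cross-curvature, and their curvature condition reduces on the line to log-concavity of $v''$. Theorems~\ref{thm:light} and~\ref{thm:white} need different arguments, because their costs may be nonsmooth and $\nabla V$ need not be injective. To our knowledge, the noise laws satisfying \eqref{eq:identity} have not been studied before.

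\subsection{Contributions}
\begin{itemize}
\item \textbf{Where Gaussian noise is unique.} For $n\ge2$, it is the only light-tailed noise for which \eqref{eq:identity} holds for every prior (Theorem~\ref{thm:light}). We assume neither differentiability nor log-concavity. It is also the only smooth noise for which the posterior mean always solves a variational problem with the true likelihood (Theorem~\ref{thm:mean}).
\item \textbf{Where it is not.} Theorem~\ref{thm:white} characterizes the white noise laws that satisfy the identity. For the usual shapes, the criterion is log-concavity of $(v'')_+$, and concave tails play no role. Theorem~\ref{thm:curv} gives the criterion for smooth log-concave noise with dependent coordinates.
\item \textbf{Consequences for PnP.} The identity yields an $\mathcal O(1/\sqrt K)$ stationarity rate for every prior (Theorem~\ref{thm:rate}). For smooth, strictly log-concave noise, it is equivalent to the absence of cycles (Theorem~\ref{thm:cycle}). Section~\ref{sec:examples} gives the denoisers in closed form.
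\end{itemize}

\section{Preliminaries}
Throughout, the \emph{noise potential} $V:\R^n\to\R$ is continuous, tends to $\infty$ at infinity, and satisfies $\int e^{-V}=1$. We omit normalizing constants in examples. A prior is any Borel probability measure. The marginal density $p_Z=e^{-f_Z}$ is then positive and continuous.

\begin{definition}[Lower and upper envelopes]
For $\phi:\R^n\to\R\cup\{\infty\}$ and $g:\R^n\to\R$, let
\begin{equation}
M_V\phi(z)\coloneqq\inf_x\{\phi(x)+V(z-x)\},\qquad M^Vg(x)\coloneqq\sup_z\{g(z)-V(z-x)\}.
\end{equation}
\end{definition}

\begin{definition}[Envelope property]
The potential $V$ has the \emph{envelope property} if, for every prior, $f_Z=M_V\phi$ for some $\phi$.
\end{definition}

Set $\phi_V\coloneqq M^Vf_Z$. We always have $f_Z\le M_V\phi_V$, and $f_Z=M_V\phi$ implies $\phi\ge\phi_V$. So if any regularizer satisfies \eqref{eq:identity}, then $\phi_V$ does. The function $\phi_V$ is lower-semicontinuous, and it is nonnegative because $f_Z\ge\min V$. The infimum defining $M_V\phi_V$ is therefore attained.

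We work with the increments and likelihood ratios
\begin{equation}
\Delta_w(h)\coloneqq V(w+h)-V(w),\qquad \rho_w(h)\coloneqq e^{-\Delta_w(h)} .
\end{equation}
Inequalities between these functions are meant to hold for all $h$. Let $\pi_z$ be the conditional law of $\epsilon$ given $Z=z$. By the definition of $\phi_V$ and Bayes' rule,
\begin{equation}\label{eq:touch}
f_Z(z)=\phi_V(z-w)+V(w)
\quad\Longleftrightarrow\quad
\rho_w\le\frac{p_Z(z+\cdot)}{p_Z(z)}=\int\rho_u\,\pi_z(du).
\end{equation}
Thus $f_Z(z)=M_V\phi_V(z)$ if and only if some $w$ satisfies \eqref{eq:touch}.

\begin{lemma}[Two-point test]\label{lem:two}
The potential $V$ has the envelope property if and only if, for all $a,b\in\R^n$ and $t\in(0,1)$, there is a $w$ with
\begin{equation}\label{eq:two}
\rho_w\le(1-t)\rho_a+t\rho_b .
\end{equation}
It suffices to check $t=1/2$.
\end{lemma}

\begin{proof}
For necessity, apply \eqref{eq:touch} at $z=0$ to the prior
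\begin{equation}\label{eq:prior}
p_X\propto(1-t)e^{V(a)}\delta_{-a}+te^{V(b)}\delta_{-b},
\end{equation}
for which $\pi_0=(1-t)\delta_a+t\delta_b$.

Conversely, assume \eqref{eq:two} for $t=1/2$, and fix a prior and a point $z$. Note that $\int e^V d\pi_z=1/p_Z(z)$. By the strong law of large numbers, there is a sequence $(u_i)$ along which the averages of $e^{V(u_i)}$, and of $\rho_{u_i}(h)$ for every $h\in\mathbb Q^n$, converge to their $\pi_z$-means. By induction on $j$, any $2^j$ points admit a $w$ with $\rho_w$ below the average of their ratios. So there are $w_j$ with $\rho_{w_j}\le2^{-j}\sum_{i\le2^j}\rho_{u_i}$. Integrating over $h$ gives $e^{V(w_j)}\le2^{-j}\sum_{i\le 2^j}e^{V(u_i)}$, so $(w_j)$ is bounded. Any cluster point satisfies the inequality in \eqref{eq:touch} on $\mathbb Q^n$, and hence everywhere by continuity.
\end{proof}

Both sides of \eqref{eq:two} equal $1$ at $h=0$. When $V$ is differentiable, \eqref{eq:two} therefore forces
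\begin{equation}\label{eq:first}
\nabla V(w)=(1-t)\nabla V(a)+t\nabla V(b).
\end{equation}

\begin{remark}
Allowing only priors with smooth positive densities would not change the class of potentials. Indeed, weak convergence of priors gives pointwise convergence of $p_Z$, and integrating \eqref{eq:touch} gives the bound $V(w)\le f_Z(z)$. Hence the solvability of \eqref{eq:touch} passes to weak limits.
\end{remark}

\begin{lemma}\label{lem:strict}
Suppose \eqref{eq:two} holds with $a\ne b$. Let $\theta$ satisfy $\E e^{\ip\theta\epsilon}<\infty$, and set $V_\theta\coloneqq V-\ip\theta\cdot$. Then
\begin{equation}\label{eq:strict}
e^{V_\theta(w)}<(1-t)e^{V_\theta(a)}+te^{V_\theta(b)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $\int e^{\ip\theta h}\rho_u(h)\,dh=e^{V_\theta(u)}\,\E e^{\ip\theta\epsilon}$, integrating \eqref{eq:two} gives the weak inequality. Equality would force $\rho_w=(1-t)\rho_a+t\rho_b$. The Fourier transform of $e^{-V}$ is nonzero near the origin, so for all small $\omega$ we would have
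\[
e^{V(w)+i\ip\omega w}=(1-t)e^{V(a)+i\ip\omega a}+te^{V(b)+i\ip\omega b}.
\]
The left side has constant modulus. The right side does not, because $a\neq b$.
\end{proof}

We next identify the minimizer in \eqref{eq:identity}.

\begin{definition}[Score inverse]
Let $V\in C^1$. A \emph{score inverse} is a map $\tau:\nabla V(\R^n)\to\R^n$ such that $\nabla V(\tau(s))=s$, and $\Delta_{\tau(s)}\ge\Delta_u$ whenever $\nabla V(u)=s$.
\end{definition}

If $\nabla V$ is injective, its inverse is a score inverse. Huber and Student-$t$ noise also have one, as we show below.

\begin{proposition}[Tweedie-type formula]\label{prop:tweedie}
Let $V\in C^1$ have the envelope property and a score inverse $\tau$, and let $\nabla e^{-V}$ be bounded. Then, for every prior and every $z$,
\begin{equation}\label{eq:psi}
\psi_V(z)\coloneqq z-\tau(\nabla f_Z(z))\in\argmin_x\{\phi_V(x)+V(z-x)\}.
\end{equation}
If $\nabla V$ is $\beta$-Lipschitz, then $\phi_V$ is $\beta$-weakly convex, meaning that $\phi_V+\frac\beta2\|\cdot\|^2$ is convex.
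\end{proposition}

\begin{proof}
By dominated convergence, $f_Z\in C^1$. Take $w$ as in \eqref{eq:touch}. Equality at $h=0$ gives $\nabla V(w)=\nabla f_Z(z)$. Replacing $w$ by $\tau(\nabla f_Z(z))$ does not increase $\rho_w$, so \eqref{eq:touch} still holds. This proves \eqref{eq:psi}. For the last claim, each function $x\mapsto f_Z(z)-V(z-x)+\frac\beta2\|x\|^2$ is convex, and so is their supremum.
\end{proof}

Here $\nabla f_Z(z)=\E[\nabla V(\epsilon)\mid Z=z]$ is the function learned by denoising score matching~\cite{Vin}. So $\psi_V$ computes the MMSE estimate of $\nabla V(\epsilon)$ and converts it into an estimate of the signal. For Gaussian noise it is the posterior mean.

\section{Main Results}

\subsection{Characterization of the Noise Laws}
We begin with the regime in which the suspicion of~\cite{PP} is correct.

\begin{theorem}[Light tails]\label{thm:light}
Let $n\ge2$, and suppose $\E e^{\ip\theta\epsilon}<\infty$ for all $\theta\in\R^n$. Then $V$ has the envelope property if and only if $\epsilon$ is Gaussian.
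\end{theorem}

\begin{proof}
For Gaussian noise, $\Delta_w(h)$ is affine in $w$, so $w=(1-t)a+tb$ satisfies \eqref{eq:two}. Conversely, assume the envelope property. Let $a\ne b$, and let $w$ satisfy \eqref{eq:two}.

\emph{Step 1: $w$ lies in the open segment $(a,b)$.} By Lemma~\ref{lem:strict}, for every $\theta$,
\[
1<(1-t)e^{V(a)-V(w)+\ip\theta{w-a}}+te^{V(b)-V(w)+\ip\theta{w-b}} .
\]
If $w\notin[a,b]$, some $\theta$ makes both inner products negative, and scaling it up sends the right side to $0$. If $w=a$ or $w=b$, the right side can similarly be sent to $1-t$ or $t$. Each case is a contradiction.

\emph{Step 2: $V$ is strictly convex.} Choose $\theta$ with $V_\theta(a)=V_\theta(b)$. Then \eqref{eq:strict} says that $V(w)$ lies strictly below the chord over $[a,b]$. So every chord lies strictly above the graph at some interior point. If $V$ exceeded a chord somewhere, continuity would give a subsegment on whose whole interior $V$ exceeds its own chord. Hence $V$ is convex, and it is affine on no segment.

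\emph{Step 3: $V$ is differentiable.} Fix $a$ and $e\neq0$, and put $b=a+e$ and $q(r)=V(a+re)$. By Step~1, $w=a+r_te$ with $0<r_t<1$. Take $h=-\eta e$ in \eqref{eq:two} and let $\eta\downarrow0$. Together with convexity, this gives
\[
q'_+(0)\le q'_-(r_t)\le(1-t)q'_-(0)+tq'_-(1).
\]
Letting $t\downarrow0$ shows that $q'_+(0)=q'_-(0)$. A convex function whose partial derivatives all exist is differentiable~\cite[Thm.~25.2]{Roc}.

\emph{Step 4: $\nabla V$ is affine.} The map $\nabla V$ is injective by Step~2. Each $V_\theta$ is convex with $e^{-V_\theta}$ integrable, so it has bounded sublevel sets and attains its minimum. Hence $\nabla V$ maps onto $\R^n$. By \eqref{eq:first} and Step~1, the bijection $(\nabla V)^{-1}$ sends collinear triples to collinear triples. For $n\ge2$, every such bijection of $\R^n$ is affine, by the fundamental theorem of affine geometry~\cite[Thm.~2.6.3]{Ber}. So $V$ is a strictly convex quadratic.
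\end{proof}

We now drop the tail assumption and consider white noise, $V(w)=\sum_iv(w_i)$. For scalar $w$ and $h$, the increment $\Delta_w(h)$ is formed from $v$.

\begin{definition}[Convex core]
A scalar potential $v\in C^1$ has a \emph{convex core} if it is convex on a closed interval $J$, possibly unbounded, and concave on each component of $\R\setminus J$. In that case we set $S\coloneqq(\inf v',\sup v')$ and call $I\coloneqq\{w\in J:v'(w)\in S\}$ the core.
\end{definition}

This class contains all convex $C^1$ potentials, as well as heavy-tailed ones such as Student-$t$. Since $v$ tends to infinity, $v'$ is positive to the right of $J$ and negative to the left of $J$. It follows that $I$ is an open interval, that $v'(I)=S\ni0$, and that $v'(\overline I)=v'(\R)$. Moreover, $v'$ is nonincreasing on each component of $\R\setminus I$.

\begin{theorem}[White noise]\label{thm:white}
Let $n\ge2$ and $V(w)=\sum_{i=1}^nv(w_i)$. The following are equivalent.
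\begin{enumerate}[label=(\roman*)]
\item $V$ has the envelope property.
\item For all $a,b\in\R$ there is a $w\in\R$ with $\Delta_w\ge\frac12(\Delta_a+\Delta_b)$.
\end{enumerate}
If $v$ has a convex core $I$, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),resume]
\item On $I$, the function $v$ is $C^2$, and $v''$ is positive and log-concave.
\end{enumerate}
In that case $\tau=(v'|_{\overline I})^{-1}$, applied entrywise, is a score inverse, and $s\mapsto\Delta_{\tau(s)}(h)$ is concave on $v'(\R)$ for each $h$.
\end{theorem}

\begin{proof}
\emph{(ii)$\Rightarrow$(i).} Given $a,b\in\R^n$, apply (ii) in each coordinate. The resulting $w$ satisfies $\rho_w\le\sqrt{\rho_a\rho_b}\le\frac12(\rho_a+\rho_b)$, so Lemma~\ref{lem:two} applies.

\emph{(i)$\Rightarrow$(ii).} By restricting \eqref{eq:two} to vectors $h$ supported on two coordinates, we may assume $n=2$. Fix $a,b\in\R$. The set
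\[
C=\{(w_1,w_2):\Delta_{w_1}+\Delta_{w_2}\ge\Delta_a+\Delta_b\}
\]
is closed and nonempty, so $V$ attains its minimum over $C$ at some $(u_1,u_2)$. Suppose $u_1\ne u_2$. Apply \eqref{eq:two} to the points $(u_1,u_2)$ and $(u_2,u_1)$, and call the resulting point $w$. The two ratios on the right of \eqref{eq:two} agree on the diagonal $h_1=h_2$, so $w\in C$. But Lemma~\ref{lem:strict} with $\theta=0$ gives $V(w)<V(u_1,u_2)$, a contradiction. Hence $u_1=u_2$, which is (ii).

From now on $v$ has a convex core. We first show that points in the tails are never needed:
\begin{equation}\label{eq:tail}
u\notin\overline I,\quad w\in\overline I,\quad v'(w)=v'(u)\quad\Longrightarrow\quad\Delta_w\ge\Delta_u .
\end{equation}
By symmetry, assume $u>\sup I$, and put $s=v'(u)>0$. Then $v'\ge s$ on $[w,u]$ and $v'\le s$ elsewhere. So $\int_{w+h}^{u+h}(v'-s)\le\int_w^u(v'-s)$ for every $h$, which is \eqref{eq:tail}.

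\emph{(ii)$\Rightarrow$(iii).} Let $a,b\in I$. Equality at $h=0$ in (ii) gives $v'(w)=\frac12(v'(a)+v'(b))\in S$. By \eqref{eq:tail}, we may take $w\in I$.

Suppose that a level set $\{v'=s\}\cap I$ is an interval $[a,b]$ with $a<b$. Then $w\in[a,b]$. For small $h>0$ we have $\Delta_a(h)=sh<\Delta_b(h)$. Hence $\Delta_w(h)>sh$, which forces $w=b$. Small $h<0$ similarly forces $w=a$. This contradiction shows that $v':I\to S$ has a continuous inverse $\tau$.

By (ii), the continuous function $s\mapsto\Delta_{\tau(s)}(h)$ is midpoint concave, hence concave. So is
\[
g_h(s)\coloneqq h^{-2}\bigl(\Delta_{\tau(s)}(h)+\Delta_{\tau(s)}(-h)\bigr).
\]
The monotone function $v'$ is differentiable almost everywhere on $I$. Therefore $g_{1/j}$ has a finite limit on a dense subset of $S$. Concave functions with this property converge locally uniformly to a finite concave function $g$~\cite[Thm.~10.8]{Roc}. The second difference quotients of $v$ thus converge locally uniformly on $I$ to $g\circ v'$. It follows that $v\in C^2(I)$ and $v''=g\circ v'$. Since $g$ is concave, nonnegative and not identically zero, it is positive on $S$. Finally, the right derivatives satisfy
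\begin{equation}\label{eq:logder}
(\log v'')'_+=g'_+\circ v' .
\end{equation}
The right side is nonincreasing, so $\log v''$ is concave.

\emph{(iii)$\Rightarrow$(ii).} Now $\tau=(v'|_{\overline I})^{-1}$ is well defined, and it is a score inverse by \eqref{eq:tail}. Put $g=v''\circ\tau$ on $S$. This function is concave by \eqref{eq:logder}. Fix $h$. On $S$,
\[
\frac{d}{ds}\Delta_{\tau(s)}(h)=Q(\tau(s)),\qquad Q(w)\coloneqq\frac{v'(w+h)-v'(w)}{v''(w)} .
\]
For $w\in I$, let $\ell_w(r)=v''(w)+g'_+(v'(w))\,(r-v'(w))$ be a supporting line of $g$ at $v'(w)$. Then $\ell_w\ge g>0$ on $S$, and so $\ell_w\ge0$ on $\overline S$. Let $m$ equal $v''$ on $I$ and $0$ elsewhere. We obtain $m(u)\le\ell_w(v'(u))$ for every $u\in\R$.

The function $v'$ is continuous and piecewise monotone, and its Stieltjes measure satisfies $dv'\le m\,du$. Also, $1/v''$ is locally Lipschitz on $I$. The product rule and \eqref{eq:logder} give, as measures on $I$,
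\[
v''(w)\,dQ(w)=dv'(w+h)-\ell_w\bigl(v'(w+h)\bigr)\,dw\le0 .
\]
So $Q$ is nonincreasing, and $s\mapsto\Delta_{\tau(s)}(h)$ is concave on $S$. By continuity it is concave on $v'(\R)$. This gives (ii) for $a,b\in\overline I$, and \eqref{eq:tail} extends it to all $a,b$.
\end{proof}

For dependent coordinates, we call $V$ \emph{regular} if $V\in C^3$, $\nabla^2V\succ0$ everywhere, and $\nabla e^{-V}$ is bounded. Then $S\coloneqq\nabla V(\R^n)$ is open and convex~\cite[Thm.~26.5]{Roc}, and $\tau=(\nabla V)^{-1}$ is $C^2$.

\begin{theorem}[Regular noise]\label{thm:curv}
Let $n\geq1$, let $V$ be regular, and set
\begin{equation}
B(s)\coloneqq ss^{\mathsf T}-\nabla^2V(\tau(s)).
\end{equation}
Then $V$ has the envelope property if and only if $s\mapsto\ip{B(s)\xi}\xi$ is convex on $S$ for every $\xi\in\R^n$.
\end{theorem}

\begin{proof}
We have $\nabla^2\rho_u(0)=B(\nabla V(u))$. Necessity follows by expanding \eqref{eq:two} to second order at $h=0$ and using \eqref{eq:first}.

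For sufficiency we follow the method of~\cite{KM2}. Put $s_t=(1-t)\nabla V(a)+t\nabla V(b)$ and $w_t=\tau(s_t)$. It is enough to show that $t\mapsto\rho_{w_t}(h)$ is convex. Writing $s=\nabla V(w_t+h)$, we compute
\begin{align}
\frac{\partial_t^2\rho_{w_t}(h)}{\rho_{w_t}(h)}
&=\ip{s-s_t}{\dot w_t}^2-\ip{s-s_t}{\ddot w_t}-\ip{(\nabla^2V(w_t+h)-\nabla^2V(w_t))\dot w_t}{\dot w_t}\nonumber\\
&=\ip{(B(s)-B(s_t))\dot w_t}{\dot w_t}-\bigl\langle s-s_t,\ \ddot w_t+2\ip{s_t}{\dot w_t}\dot w_t\bigr\rangle .
\end{align}
Fix $t$. By the first line, this expression vanishes at $h=0$, and its gradient in $h$ there is $-\frac{d^2}{dt^2}\nabla V(w_t)=0$. The map $h\mapsto s$ is a diffeomorphism onto $S$, and by the second line the expression is convex in $s$. It is therefore nonnegative.
\end{proof}

\begin{remark}\label{rem:scalar}
For $V\in C^4$, the criterion is the cross-curvature bound $\mathfrak S_c(\xi,\eta)\ge-2[\nabla^2_{zx}c(\xi,\eta)]^2$, in the normalization of~\cite{LA}. It lies between the weak Ma--Trudinger--Wang condition and nonnegative cross-curvature. For $n=1$, \eqref{eq:logder} turns it into log-concavity of $V''e^{-2V}$. The potential $V=\cosh$ satisfies this condition, so Theorems~\ref{thm:light} and~\ref{thm:white} both need $n\ge2$.
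\end{remark}

One might hope to keep the posterior mean in place of $\psi_V$. The next result rules this out, whatever the tails. It answers the question in~\cite[Sec.~1.5]{GN} for smooth additive noise with its own likelihood as the fidelity.

\begin{theorem}[Posterior mean]\label{thm:mean}
Let $n\ge2$ and $V\in C^3$. Suppose that for every two-point prior there is a proper $\phi$ such that $\mu(z)\coloneqq\E[X\mid Z=z]$ minimizes $\phi+V(z-\cdot)$ for all $z$. Then the noise is Gaussian.
\end{theorem}

\begin{proof}
Write $H=\nabla^2V$ and $U=M_V\phi$. Minimality gives
\[
V(z'-\mu(z'))-V(z-\mu(z'))\le U(z')-U(z)\le V(z'-\mu(z))-V(z-\mu(z)).
\]
Since $\mu$ is $C^1$, it follows that $\nabla U(z)=\nabla V(z-\mu(z))$. Symmetry of $\nabla^2U$ then shows that $H(z-\mu(z))D\mu(z)$ is symmetric. For the prior \eqref{eq:prior},
\[
-\mu(0)=(1-t)a+tb,\qquad D\mu(0)=t(1-t)(b-a)d^{\mathsf T},\qquad d\coloneqq\nabla V(b)-\nabla V(a).
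\]
So if $d\ne0$, then $H(u)(b-a)\in\R d$ for every $u\in(a,b)$.

Suppose $H(w)\succ0$, and take a short segment $[a,b]$ centered at $w$ with direction $e$. Then $d\neq0$. Differentiating along the segment shows that $\nabla^3V(w)[e,e,\cdot]$ is parallel to $H(w)e$. Every point of the ellipsoid $\ip{H(w)e}e=1$ is therefore critical for the restriction of the cubic form $\nabla^3V(w)[e,e,e]$. The ellipsoid is connected, so the form is constant on it. The form is odd, so $\nabla^3V(w)=0$.

Thus $H$ is locally constant on the open set $\{H\succ0\}$. This set is nonempty: for large $R$, the function $V-\|\cdot\|^2/R^2$ attains its minimum over the ball of radius $R$ at an interior point $w_0$, where $H(w_0)\succ0$. The set $\{H=H(w_0)\}$ is then open, closed and nonempty, so $V$ is quadratic.
\end{proof}

\subsection{Proximal Gradient Descent Convergence Results}
We pair $\psi_V$ with the forward step adapted to $V$:
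\begin{equation}\label{eq:pnp}
z_k=x_k+\tau(-\nabla f(x_k)),\qquad x_{k+1}=\psi_V(z_k)=z_k-\tau(\nabla f_Z(z_k)).
\end{equation}

\begin{definition}
A function $f:\R^n\to\R$ is \emph{$V$-smooth} if for each $x$ there is a $w$ such that $f(x-h)\le f(x)+\Delta_w(h)$ for all $h$.
\end{definition}

If such an $f$ is differentiable at $x$, then $\nabla V(w)=-\nabla f(x)$, and we may take $w=\tau(-\nabla f(x))$. We only consider orbits of \eqref{eq:pnp} along which $f$ is differentiable. For $V=\frac12\|\cdot\|^2$, every $f$ with $1$-Lipschitz gradient is $V$-smooth, and \eqref{eq:pnp} is the iteration of~\cite{PP}.

Under the envelope property, \eqref{eq:pnp} is a forward--backward method with a general cost, as studied in~\cite{LP,LA}, for the objective $F\coloneqq f+\phi_V$. The usual surrogate argument~\cite{Mai} then gives a rate. Below, $\partial$ denotes the Fr\'echet subdifferential.

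\begin{theorem}[Convergence of \eqref{eq:pnp}]\label{thm:rate}
Let $V$ have the envelope property, a score inverse and a $\beta$-Lipschitz gradient. Let $f$ be $V$-smooth and bounded below, with $L$-Lipschitz gradient. Then the following hold for every prior.
\begin{enumerate}[label=(\roman*)]
\item The values $F(x_k)$, $k\ge1$, decrease monotonically to a finite limit.
\item The vector $d_k\coloneqq\nabla f(x_{k+1})+\nabla f_Z(z_k)$ belongs to $\partial F(x_{k+1})$, and
\begin{equation}
\min_{1\le k\le K}\|d_k\|\le\sqrt{\frac{2(\beta+L)\,(F(x_1)-\inf F)}{K}} .
\end{equation}
\item Every cluster point $x_*$ of the iterates satisfies $0\in\partial F(x_*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A nonnegative function $e$ with $M$-Lipschitz gradient satisfies $\|\nabla e\|^2\le2Me$. Applied to $V-\min V$, this shows that $\nabla e^{-V}$ is bounded, so Proposition~\ref{prop:tweedie} is available. Define
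\[
e_k(x)\coloneqq f(x_k)+V(z_k-x)-V(z_k-x_k)-f(x).
\]
Then $e_k(x_k)=0$, and $e_k\ge0$ by $V$-smoothness. By \eqref{eq:psi}, $x_{k+1}$ minimizes $F+e_k$. Hence
\begin{equation}\label{eq:descent}
F(x_{k+1})+e_k(x_{k+1})\le F(x_k).
\end{equation}
Since $F(x_1)<\infty$ and $F\ge\inf f$, this proves (i).

The gradient of $e_k$ is $(\beta+L)$-Lipschitz, and $\nabla e_k(x_{k+1})=-d_k$. So $\|d_k\|^2\le2(\beta+L)e_k(x_{k+1})$, and summing \eqref{eq:descent} gives the bound in (ii). Minimality of $x_{k+1}$ also gives, for all $x$,
\[
F(x)\ge F(x_{k+1})+\ip{d_k}{x-x_{k+1}}-\tfrac{\beta+L}2\|x-x_{k+1}\|^2 .
\]
Thus $d_k\in\partial F(x_{k+1})$. Since $d_k\to0$ and $F$ is lower-semicontinuous, passing to a subsequence in this inequality proves (iii).
\end{proof}

The next result shows that the likelihood of the inverse problem is an admissible data term. Its hypothesis on $A$ covers blurring, inpainting and suitably scaled tomographic projections.

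\begin{proposition}\label{prop:data}
Let $v\in C^1$ be convex and satisfy Theorem~\ref{thm:white}(iii). Let $A$ have nonnegative entries, with all row and column sums at most $1$. Then $f(x)=\sum_iv(y_i-(Ax)_i)$ is $V$-smooth for $V(w)=\sum_jv(w_j)$.
\end{proposition}

\begin{proof}
Let $r=y-Ax$. As in~\cite{DeP}, convexity and $\Delta_{r_i}(0)=0$ give
\[
f(x-h)-f(x)=\sum_i\Delta_{r_i}\bigl((Ah)_i\bigr)\le\sum_j\sum_iA_{ij}\Delta_{r_i}(h_j).
\]
In the $j$th inner sum, replace $\Delta_{r_i}$ by its upper bound $\Delta_{\tau(v'(r_i))}$, and add the nonnegative term $(1-\sum_iA_{ij})\Delta_{\tau(0)}(h_j)$. By the concavity statement in Theorem~\ref{thm:white}, the result is at most $\Delta_{\tau(s_j)}(h_j)$, where $s_j=\sum_iA_{ij}v'(r_i)$.
\end{proof}

Finally, for regular noise the envelope property is also necessary for a guarantee that covers all priors. In this case $\psi_V$ is defined whether or not the property holds, because $\nabla f_Z(z)$ is an average of points in the convex set $S$.

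\begin{theorem}[Converse]\label{thm:cycle}
For regular $V$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $V$ has the envelope property.
\item For every prior there is a proper $\phi$ such that $\psi_V(z)$ minimizes $\phi+V(z-\cdot)$ for all $z$.
\item For every prior and every $V$-smooth $f$, each periodic orbit of \eqref{eq:pnp} is a fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:tweedie} gives (i)$\Rightarrow$(ii). Under (ii), inequality \eqref{eq:descent} holds with $F=f+\phi$. On a periodic orbit it forces $e_k(x_{k+1})=0$, and hence $\nabla e_k(x_{k+1})=0$. This reads $\nabla V(z_k-x_{k+1})=-\nabla f(x_{k+1})$, so $z_{k+1}=z_k$. The orbit is therefore constant, which is (iii).

Now suppose (i) fails. By Theorem~\ref{thm:curv}, there are $a,b,t,\xi$ such that, with $s=(1-t)\nabla V(a)+t\nabla V(b)$, the matrix
\[
N\coloneqq(1-t)B(\nabla V(a))+tB(\nabla V(b))-B(s)
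\]
satisfies $\ip{N\xi}\xi<0$. Take the prior \eqref{eq:prior}, and put $H=\nabla^2V(\tau(s))$. Differentiating $p_Z/p_Z(0)=(1-t)\rho_a+t\rho_b$ gives $\nabla f_Z(0)=s$ and $\nabla^2f_Z(0)=H-N$. Hence $D\psi_V(0)=H^{-1}N$.

Let $z_1=0$, $z_2=r\xi$, $x_2=\psi_V(z_1)$ and $x_1=\psi_V(z_2)$. As $r\to0$,
\begin{align*}
&V(z_1-x_1)+V(z_2-x_2)-V(z_1-x_2)-V(z_2-x_1)\\
&\qquad=\ip{H(z_2-z_1)}{x_1-x_2}+o(r^2)=r^2\ip{N\xi}\xi+o(r^2).
\end{align*}
Fix $r>0$ small enough that this is negative. Then $x_1\ne x_2$, and there is a $\kappa$ with
\[
V(z_1-x_1)-V(z_2-x_1)<\kappa<V(z_1-x_2)-V(z_2-x_2).
\]
The function $f(x)=\min\{V(z_1-x),\,V(z_2-x)+\kappa\}$ is $V$-smooth and bounded below. Near $x_i$ it coincides with its $i$th branch, so the forward step sends $x_i$ to $z_i$. The iterates started at $x_1$ therefore alternate between $x_1$ and $x_2$.
\end{proof}

\section{Examples}\label{sec:examples}
The examples in this section are analytical. The envelope property is invariant under invertible affine changes of variable, so we fix the noise scale.

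\subsection{White Noise}
Table~\ref{tab:examples} applies Theorem~\ref{thm:white} to common models. In the Student-$t$ case, $\log v''$ equals $\log(1-w^2)-2\log(1+w^2)$ up to a constant, and both terms are concave on $(-1,1)$.

\begin{table}[ht]
\centering
\caption{The envelope property for white noise in dimension $n\ge2$.}
\label{tab:examples}
\begin{tabular}{llllll}
\toprule
\textbf{Noise}&$v(w)$&\textbf{Core}&$v''$ \textbf{on the core}&\textbf{Property}&$\tau(s)$\\
\midrule
Gaussian&$w^2/2$&$\R$&$1$&yes&$s$\\
Huber&$\min_u\{|u|+(w-u)^2/2\}$&$(-1,1)$&$1$&yes&$s$\\
Logistic&$2\log\cosh(w/2)$&$\R$&$\frac12\operatorname{sech}^2(w/2)$&yes&$2\operatorname{artanh}s$\\
Log-gamma, $\alpha>0$&$\alpha(e^w-w)$&$\R$&$\alpha e^w$&yes&$\log(1+s/\alpha)$\\
Student-$t$, $\alpha>\frac12$&$\alpha\log(1+w^2)$&$(-1,1)$&$2\alpha\frac{1-w^2}{(1+w^2)^2}$&yes&$\frac{s}{\alpha+\sqrt{\alpha^2-s^2}}$\\
Pseudo-Huber&$\sqrt{1+w^2}$&$\R$&$(1+w^2)^{-3/2}$&no&--\\
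Power, $p>1$, $p\ne2$&$|w|^p$&$\R$&$p(p-1)|w|^{p-2}$&no&--\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:rate} applies to Huber, logistic and Student-$t$ noise with $\beta=1$, $\frac12$ and $2\alpha$, respectively. For Huber noise, the denoiser is $z-\nabla f_Z(z)$, exactly as in the Gaussian case. Its common smoothing, the pseudo-Huber potential, is regular and fails the test, so it admits cycles by Theorem~\ref{thm:cycle}. Laplace noise satisfies Theorem~\ref{thm:white}(ii) with $w=0$. That case is degenerate, since $x=z$ is always a minimizer in \eqref{eq:identity}.

\subsection{Multivariate Student-$t$ Noise}
Let $V(w)=\alpha\log(1+\|w\|^2)$ with $\alpha>n/2$. This potential is neither separable nor convex, but Lemma~\ref{lem:two} applies directly. We have
\[
e^{\Delta_w(h)/\alpha}=1+\ip\zeta h+\tfrac{1+\gamma}2\|h\|^2,\qquad(\zeta,\gamma)=\frac{(2w,\ 1-\|w\|^2)}{1+\|w\|^2}.
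\]
The point $(\zeta,\gamma)$ lies on the unit sphere, and the ball $\|w\|\le1$ corresponds to the upper hemisphere. Average the points associated with $a$ and $b$, and then increase $\gamma$ until the upper hemisphere is reached. The corresponding $w$ satisfies
\[
e^{\Delta_w/\alpha}\ge\tfrac12\bigl(e^{\Delta_a/\alpha}+e^{\Delta_b/\alpha}\bigr)\ge e^{(\Delta_a+\Delta_b)/(2\alpha)} .
\]
So $\rho_w\le\sqrt{\rho_a\rho_b}$, and the envelope property holds in every dimension.

Since $\nabla V(w)=\alpha\zeta$, increasing $\gamma$ in the same way gives the score inverse $\tau(s)=s/(\alpha+\sqrt{\alpha^2-\|s\|^2})$. It also shows that $f(x)=\alpha\log(1+\|y-Ax\|^2)$ is $V$-smooth whenever $\|A\|\le1$. Indeed, form $(\zeta,\gamma)$ from $y-Ax$, bound $\|Ah\|$ by $\|h\|$, and note that $(A^{\mathsf T}\zeta,\gamma)$ lies in the unit ball. Theorem~\ref{thm:rate} therefore covers this heavy-tailed model as well.

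\section{Conclusion}
In dimension at least two, the Moreau envelope description of the marginal singles out Gaussian noise among light-tailed laws. With exponential or heavier tails, it holds for a large explicit family, and it yields weakly convex regularizers and PnP rates for every prior. Outside the Gaussian case, the posterior mean must be replaced by a different denoiser, and the data term must be compatible with the noise. In particular, a nonconstant least-squares term is not $V$-smooth when $V$ is Lipschitz. We have no explicit criterion for general dependent noise that is neither light-tailed nor regular, and we have not treated nonadditive noise.

\end{document}
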